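# Sharp Memory–Rate Trade-offs for Multi-timescale Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient temporal difference methods stabilize off-policy learning by adding a second iterate. Their transient error decays at rate $\sigma^2$, where $\sigma$ is the smallest singular value of the mean matrix, even on problems where TD learning has rate $\sigma$. We determine when this loss can be avoided by a time-homogeneous stochastic approximation scheme, linear or nonlinear, with any number of timescales. In dimension $d$, every scheme that is stable on all problems and has fewer than $d(d+1)/2$ auxiliary variables squares the condition number. Exactly $d(d+1)/2$ variables suffice to make the local rate independent of conditioning. For coordinate-free schemes that store $m$ vectors and are tuned to $\sigma\ge 1/\kappa$, the smallest possible slowdown is $\Theta(\kappa^{1/(2m-3)})$. For large $m$ and $d\gg m$, arbitrary schemes with $md$ variables obey asymptotically the same exponent. The optimum is attained by a linear scheme, for which we prove a finite-time bound under Markovian noise.

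**Keywords:** stochastic approximation, GTD learning, memory lower bounds, Markovian noise

## 1. Introduction

Stochastic approximation (SA) solves equations whose coefficients are observed with noise (Robbins and Monro, 1951). A basic example in reinforcement learning is policy evaluation with $d$ linear features, where one seeks $\theta^\star=A^{-1}b$ from samples $\widetilde A(X_k),\widetilde b(X_k)$. Temporal difference (TD) learning follows the sampled residual (Sutton, 1988). It can diverge off-policy, because $-A$ need not be Hurwitz (Baird, 1995). The gradient TD (GTD) method of Sutton et al. (2008) repairs this with the two-timescale recursion

$$\theta_{k+1}=\theta_k+\beta_k\widetilde A(X_{k+1})^\top w_k,\qquad w_{k+1}=w_k+\gamma_k\{\widetilde b(X_{k+1})-\widetilde A(X_{k+1})\theta_k-w_k\}.\tag{1}$$

Kaledin et al. (2020) bounded the mean squared error of linear two-timescale SA by a transient term and a steady-state term, and showed that the second is tight. The first is governed by a Schur complement of the mean matrix, which for (1) equals $A^\top A$. If $A$ is symmetric with smallest eigenvalue $\sigma>0$, the mean error of TD contracts at rate $\sigma$, and that of GTD at rate $\sigma^2$.

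Recovering the speed of TD without losing stability has motivated a series of methods, including GTD2, TDC (Sutton et al., 2009) and TDRC (Ghiassian et al., 2020). Least-squares and matrix-gain methods avoid the loss by storing a $d\times d$ matrix (Bradtke and Barto, 1996; Devraj and Meyn, 2017). We ask whether the loss is a defect of the known low-memory algorithms or a consequence of stability itself.

**Contributions.**

- *Exact Memory Threshold* – With fewer than $d(d+1)/2$ auxiliary variables, every stable scheme has rate $O(\sigma^2)$ on a family of on-policy problems. With $d(d+1)/2$, rate $1$ is possible on every problem. Linear schemes square the condition number whatever their memory (Theorem 1).
- *Memory–Rate Trade-off* – Tuning a scheme to the range $\sigma\ge1/\kappa$ can reduce the loss but not remove it. Coordinate-free schemes with $m$ vectors lose a factor $\Omega(\kappa^{1/(2m-3)})$. We obtain the exponent $(1-o(1))/(2m)$ without any symmetry assumption (Theorem 2).
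- *A Matching Scheme* – A chain of $m$ iterates with geometrically spaced damping attains this bound. For $m=2$ it is GTD, and a third vector already lowers the loss from $\kappa$ to $\kappa^{1/3}$ (Theorem 3).

Section 2 states the results. Section 3 proves the lower bounds, and Section 4 analyzes the schemes that attain them.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\sigma(A)$ for the smallest singular value, and $\operatorname{spr}$ for the spectral radius. The relation $a\lesssim b$ means $a\le Cb$, where the dependence of $C$ is specified in each proof.

## 2. Multi-timescale Stochastic Approximation (SA) Schemes

An *instance* is a pair $(A,b)\in\mathbb R^{d\times d}\times\mathbb R^d$ with $\|A\|<3$ and $\|b\|<3$. It comes with a sample law $\mu_{A,b}$, the invariant law of $(X_k)$, under which $\widetilde A,\widetilde b$ have means $A,b$. It is *regular* if $A$ is invertible. A *scheme* is a recursion

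$$z_{k+1}=z_k+\Gamma_kH(z_k,X_{k+1}),\qquad \theta_k=\pi(z_k).\tag{2}$$

The state lies in a smooth manifold of dimension $N$. Usually this is an open subset of $\mathbb R^N$; otherwise each step is followed by a retraction. We call $d_w:=N-d$ the number of auxiliary variables. The scheme is *linear* if the state space is $\mathbb R^N$ and $H,\pi$ are affine in $z$.

The state is divided into $p\ge1$ blocks, ordered from fastest to slowest, and $\Gamma_k$ gives each block its own step size. For a block matrix $J$, let $\Delta_1$ be its first diagonal block, $\Delta_2$ the first diagonal block of the Schur complement of $\Delta_1$, and so on. Define $\operatorname{gap}(J)$ as the smallest real part of an eigenvalue of $\Delta_1,\dots,\Delta_p$. For $p=1$ these are just the eigenvalues of $J$.

Let $h(z;A,b):=\int H(z,x)\,\mu_{A,b}(\mathrm dx)$ be the mean field.

**A1.** The maps $h,\pi$ are $C^1$ in $z$, and $h$ is affine in $(A,b)$.

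**A2.** For every regular instance, $h$ has exactly one zero $z^\star$. It satisfies $\pi(z^\star)=A^{-1}b$, and $J(A,b):=-\partial_zh(z^\star;A,b)$ has positive gap.

Uniqueness of the zero is part of the usual hypothesis of the ODE method (Borkar and Meyn, 2000). For $p=2$, positivity of the gap is the Hurwitz assumption of Kaledin et al. (2020), and their contraction constants satisfy $\min\{a_{22},a_\Delta\}\le\operatorname{gap}(J)$. Assumption A1 expresses that each update uses one sample, as two examples show.

*Example 1 (linear dynamics).* A sample is $x=(\phi,\psi,r)$. Here $\phi$ is the current feature vector, $\psi=\rho\phi'$ is the discounted next one, and $r$ is the reward. Then $\widetilde A=\phi(\phi-\psi)^\top$ and $\widetilde b=r\phi$. Let

$$\phi\sim\mathcal N(0,I),\qquad \mathbb E[\psi\mid\phi]=(I-A)^\top\phi,\qquad\mathbb E[r\mid\phi]=b^\top\phi .$$

The mean field is affine whenever $H$ is affine in $(\psi,r)$, however it depends on $(z,\phi)$. This includes TD, GTD, GTD2, TDC and TDRC. If $\|I-A\|\le\rho$, the instance is realized *on-policy* by the Gaussian autoregression with coefficient $(I-A)^\top/\rho$ and invariant law $\mathcal N(0,I)$.

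*Example 2 (finite state space).* If $\mu_{A,b}$ is itself affine in $(A,b)$, then $h$ is affine for every $H$. Appendix C gives such a family of finite off-policy problems, with fixed features and any fixed discount factor.

**The Memory Threshold.** Our first result concerns one fixed scheme.

**Theorem 1.** *(i) Assume A1–A2. Suppose that $d_w<d(d+1)/2$, or that the scheme is linear. Then there are a symmetric matrix $S$ with $\|S\|=\lambda_{\max}(S)=1$ and a constant $C$ such that $A_t:=I-(1-t)S$ satisfies*

$$\sigma(A_t)=t,\qquad \operatorname{gap}J(A_t,0)\le Ct^2\qquad\text{for all small }t>0 .$$

*(ii) There is a scheme with $p=1$ and $d_w=d(d+1)/2$ that satisfies A1–A2 and has gap $1$ on every regular instance.*

In Example 1, the instances $A_t$ come from one reversible on-policy chain with discount factor $\rho=1-t$. TD is fast on them, also in mean square.

**Corollary 1.** *In Example 1, take a linear scheme satisfying A1–A2 with $p=1$ and step sizes in $(0,1]$. Run it on i.i.d. on-policy transitions for $A_t$, with zero rewards and small $t$. Then*

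$$\max_{\|z_0-z^\star\|=1}\mathbb E\|z_k-z^\star\|^2\ge(1-Ct^2)^{2k}.$$

*On the same data, TD with step size $1/(2d+4)$ satisfies $\mathbb E\|\theta_k\|^2\le(1-t/(2d+4))^k\|\theta_0\|^2$.*

**Tuned Schemes.** The constant in Theorem 1 depends on the scheme. A designer who knows that $\sigma(A)\ge1/\kappa$ may adapt both the update and the step sizes to $\kappa$. We therefore allow arbitrary constant step sizes and absorb them into $H$.

**A3.** We have $p=1$ and $\Gamma_k=I$. On every regular instance, $\operatorname{rate}(A,b):=1-\operatorname{spr}(I-J(A,b))$ is positive.

Note that $\operatorname{rate}\le\operatorname{gap}$. For a linear scheme with i.i.d. samples, $\mathbb E z_k-z^\star=(I-J)^k(z_0-z^\star)$, so the rate limits the transient term of any error bound. Define the *slowdown*

$$R(\kappa):=\sup\Big\{\frac{\sigma(A)}{\operatorname{rate}(A,b)}:\ \sigma(A)\ge1/\kappa\Big\},\qquad\kappa\ge1 .$$

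A scheme is *coordinate-free with $m$ vectors* if its state space is $(\mathbb R^d)^m$ and

$$h(Oz;OAO^\top,Ob)=O\,h(z;A,b)$$

for every orthogonal $O$, acting on each vector. In Example 1 this holds for all updates built from linear combinations and inner products of the features and the iterates. Such updates may be nonlinear.

**Theorem 2.** *Assume A1–A3.*

*(i) If the scheme is coordinate-free with $m\ge2$ vectors, then*

$$R(\kappa)\ge c\,\kappa^{1/(2m-3)},$$

*where $c>0$ depends only on $m$. This holds even if the supremum is restricted to $A=tI$, $b=0$, $t\in[1/\kappa,1]$.*

*(ii) For an arbitrary scheme with $4d_w<d(d-1)$, put $m:=N/\sqrt{d(d-1)-4d_w}$. For a linear scheme of any size, one may instead put $m:=N/d$. Then*

$$R(\kappa)\ge c\,\kappa^{1/(1+\sqrt{2m})^2},$$

*where $c>0$ depends only on $N$ and $d$.*

In Example 1, the instances in (i) are on-policy for the discount factor $1-1/\kappa$. For $m=2$ the loss is of order $\kappa$. Hence no choice of constant step sizes helps a two-vector method of the GTD type.

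**A Matching Scheme.** Fix $m\ge2$ and set

$$L:=\kappa^{1/(2m-3)},\qquad s_0:=0,\qquad s_j:=L^{2j-1}/\kappa\quad(1\le j\le m-1),$$

so that $s_{m-1}=1$. Let $\widetilde A_j$ be $\widetilde A(X_{k+1})$ for odd $j$ and its transpose for even $j$. With $z^0=\theta$ and $z^{-1}=z^m=0$, consider, for $0\le j<m$,

$$z^j_{k+1}=z^j_k+\alpha\big\{\mathbf 1_{j=1}\widetilde b(X_{k+1})-\widetilde A_jz_k^{j-1}-s_jz_k^j+\widetilde A_{j+1}^\top z_k^{j+1}\big\}.\tag{3}$$

Its equilibrium is $z^\star=(\theta^\star,0,\dots,0)$. In policy evaluation a step costs $O(md)$ operations. We consider two noise settings.

**B1.** The samples form a Markov chain with kernel $\mathcal P$. There are functions with $\|\widehat A(x)\|\le v$ and $\|\widehat\varepsilon(x)\|\le\nu$ that solve the Poisson equations $\widehat A-\mathcal P\widehat A=\widetilde A-A$ and $\widehat\varepsilon-\mathcal P\widehat\varepsilon=\widetilde b-\widetilde A\theta^\star$.

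**B2.** The samples are i.i.d. on-policy transitions. That is, $\widetilde A=\phi(\phi-\rho\phi')^\top$, where $\rho\in[0,1]$, $\|\phi\|\le1$, and $\phi'$ has the law of $\phi$. Moreover $\mathbb E\|\widetilde b-\widetilde A\theta^\star\|^2\le\nu^2$.

**Theorem 3.** *There are $c,C>0$, depending only on $m$, with the following properties.*

*(i) With $\alpha=c$, scheme (3) is linear and coordinate-free, satisfies A1–A3, and has $R(\kappa)\le C\kappa^{1/(2m-3)}$.*

*(ii) Let $\sigma(A)\ge1/\kappa$ and $g:=\sigma(A)/L$. Under B1, if $0<\alpha\le c\min\{1,g/v^2\}$, then*

$$\mathbb E\|z_k-z^\star\|^2\le C\Big\{(1-c\alpha g)^k\|z_0-z^\star\|^2+\frac{\alpha\nu^2}{g}\Big\}.\tag{4}$$

*(iii) Let $\sigma(A)\ge1/\kappa$. Under B2, if $0<\alpha\le c/(dL\sqrt\kappa)$, then (4) holds with $C\sqrt\kappa$ in place of $C$.*

Part (ii) gives the optimal rate in mean square when the noise in $\widetilde A$ is small. Part (iii) needs no such condition. Its transient time is $O(d\,\kappa^{3/2+2/(2m-3)})$ up to a logarithm, and for $m\ge4$ this exponent is below the exponent $2$ of (1).

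**Comparison to Related Works.** The error of a *given* two-timescale scheme is now well understood (Konda and Tsitsiklis, 2004; Dalal et al., 2020; Kaledin et al., 2020; Haque et al., 2023; Kwon et al., 2024; Butyrin et al., 2025). Li et al. (2024) give explicit sample complexities for TDC, and Raj et al. (2022) give $O(1/k)$ rates for gradient TD that do not involve the strong convexity parameter. The lower bounds known for two-timescale SA also fix the recursion. We are not aware of an earlier bound that ranges over all schemes with a given memory.

The closest lower bounds come from optimization. Arjevani et al. (2016) and Azizian et al. (2020) bound the spectral radius of stationary linear iterations. Arjevani and Shamir (2016) show that oblivious methods cannot accelerate without knowing the strong convexity parameter. Dereziński et al. (2026) count the matrix–vector products needed to solve a linear system. These results do not describe how adaptivity to the spectrum depends on memory.

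Our lower bounds concern contraction rates of schemes of the form (2), not minimax statistical error. They do not cover restarts, switching between algorithms, growing buffers (Qian and Zhang, 2025), or non-monotone schedules such as those of Shugart and Altschuler (2025). Hybrid TD (White and White, 2016) matches TD on-policy by using importance ratios, which our samples do not contain.

The proofs use several known ideas. Level sets defined by a mean field are affine, as in the theory of identifiable statistics (Frongillo and Kash, 2021). A smooth nonnegative function has a small derivative where it is small (Glaeser, 1963). The control of eigenvalues in Appendix A resembles the regularity theory of hyperbolic polynomials (Bronshtein, 1979). The analysis of (3) is a hypocoercivity argument (Villani, 2009) based on a resolvent estimate of Gearhart–Prüss type.

## 3. Analysis of the Lower Bounds

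A scheme with little memory has the same equilibrium on a large affine family of instances. Along that family its Jacobian is affine, even if the scheme is nonlinear.

**Observation 1.** *Assume A1–A2 and let $(A_0,0)$ be regular. There are a subspace $\mathcal U\subset\mathbb R^{d\times d}$ of codimension at most $d_w$ and an affine matrix function $\mathcal J$ on $A_0+\mathcal U$ such that, whenever $\|A\|<3$:*

- *$\mathcal J(A)=J(A,0)$ if $A$ is invertible;*
- *$\mathcal J(A)$ is singular if $A$ is singular.*

*For a linear scheme one can take $\mathcal U=\mathbb R^{d\times d}$.*

*Proof.* Let $\bar z=z^\star(A_0,0)$ and work in a chart around it. By A1, $h(\bar z;A_0+U,b)=\Lambda(U)+Bb$ for linear maps $\Lambda$ and $B$. Put

$$\mathcal U=\ker\Lambda,\qquad \mathcal J(A)=-\partial_zh(\bar z;A,0),\qquad \Pi=\partial\pi(\bar z).$$

For invertible $A\in A_0+\mathcal U$, uniqueness gives $z^\star(A,0)=\bar z$. By the implicit function theorem we may differentiate $\pi(z^\star(A,b))=A^{-1}b$, which yields

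$$\Pi\,\mathcal J(A)^{-1}B=A^{-1},\qquad \Pi\,\mathcal J(A_0)^{-1}\Lambda=0 .\tag{5}$$

The first identity shows that $\Pi$ has rank $d$. The second then gives $\operatorname{rank}\Lambda\le N-d$.

Invertible matrices are dense in $A_0+\mathcal U$. If $\mathcal J$ were invertible at a singular $A$, then (5) would keep their inverses bounded near $A$, which is impossible.

For a linear scheme, $J(A,0)$ is affine on all matrices. The first identity in (5) holds with $B=\partial_bh(z^\star;A,0)$, where $z^\star=J(A,0)^{-1}h(0;A,0)$. This $B$ is bounded near any point at which $J$ is invertible, so the same argument applies. ∎

### 3.1 Proof of Theorem 1(i) and Corollary 1

**Step 1: A line through a singular instance.** Take $A_0=I$. The symmetric matrices form a space of dimension $d(d+1)/2$, so $\mathcal U$ contains a symmetric $S\ne0$. Rescale it, changing its sign if necessary, so that $\|S\|=\lambda_{\max}(S)=1$. Then $\sigma(A_t)=t$ for $t\in(0,1]$. The affine family $\mathcal J(A_t)$ is singular at $t=0$ and has positive gap for all small $t\neq0$, of either sign.

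**Step 2: The small eigenvalues.** The determinant of a block matrix is $\prod_j\det\Delta_j$. Hence there is a first index $j$ such that $\Delta_j(0)$ is singular. The earlier blocks are invertible at $0$, so $\Delta_j(t)$ is analytic near $0$.

Choose a circle about the origin that separates $0$ from the other eigenvalues of $\Delta_j(0)$. Let $f(t)$ be the sum of the eigenvalues of $\Delta_j(t)$ inside it. By the residue formula, $f$ is analytic. It is real for real $t$, vanishes at $0$, and is positive for small $t\ne0$. Therefore $f'(0)=0$, and

$$\operatorname{gap}J(A_t,0)\le f(t)\le Ct^2 .$$

**Step 3: The corollary.** With step sizes $\alpha_j$, the mean error equals $\prod_{j<k}(I-\alpha_jJ)(z_0-z^\star)$. Let $\lambda$ be an eigenvalue of $J$ with $\operatorname{Re}\lambda\le Ct^2$. The product has norm at least $\prod_{j<k}|1-\alpha_j\lambda|\ge(1-Ct^2)^k$, and Jensen's inequality gives the lower bound.

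For on-policy transitions, $\phi$ and $\phi'$ have the same law, so

$$\mathbb E\big[((\phi-\rho\phi')^\top\theta)^2\big]\le2\,\theta^\top A\theta .\tag{6}$$

Gaussian fourth moments then give $\mathbb E\|\widetilde A\theta\|^2\le2(d+2)\theta^\top A\theta$. For $\alpha=1/(2d+4)$ it follows that $\mathbb E\|\theta-\alpha\widetilde A\theta\|^2\le(1-\alpha t)\|\theta\|^2$. ∎

### 3.2 Proof of Theorem 2

We first show that a fast scheme has eigenvalues at every scale when $A$ is singular. We then count how many such eigenvalues its memory can support. A *pencil* is a real matrix function that is affine in $t$.

**Step 1: Eigenvalues at every scale.** The next result is a uniform version of the argument above. It is proved in Appendix A.

**Proposition 1.** *Let $G_t$ be an $n\times n$ pencil whose eigenvalues lie in $\{\operatorname{Re}\lambda\ge0,\ |\lambda|\le1\}$ for $t\in[-1,1]$. Suppose that $G_0$ is singular, with eigenvalue moduli $0=s_0\le\dots\le s_{n-1}$. There are $c_0>0$ and $C_0\ge1$, depending only on $n$, such that:*

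*(a) For $s\in(0,1]$ and complex $|t|\le c_0s$, every eigenvalue of $G_t$ has real part at least $-s/2$.*

*(b) If $s_{j+1}>0$, then $\operatorname{gap}(G_t)\le C_0(s_j+t^2/s_{j+1})$ for $t\in(0,1]$.*

*(c) If $\operatorname{gap}(G_t)\ge t/R$ on $[1/\kappa,1]$ and $P\ge2C_0R$, then $s_j\le P^{2j-1}/\kappa$ for $1\le j<n$.*

**Step 2: Coordinate-free schemes.** Stability in discrete time prevents all these eigenvalues from being small.

**Proposition 2.** *Let $K_t$ be an $n\times n$ pencil with $K_0$ singular and $\operatorname{spr}(I-K_t)\le1$ on $[-1,1]$. If $\operatorname{gap}(K_t)\ge t/R$ on $[1/\kappa,1]$, then $n\ge2$ and $\kappa\le C_nR^{2n-3}$.*

*Proof.* The trace of $K_t$ is affine and nonnegative on $[-1,1]$, and positive at $t=1$. Hence $\tau:=\operatorname{Tr}K_0$ lies in $(0,2n]$ and $\operatorname{Tr}K_t\le2\tau$. Since $K_0$ is singular, $n\ge2$.

Every eigenvalue satisfies $|1-\lambda|\le1$, so $|\lambda|^2\le2\operatorname{Re}\lambda\le4\tau$. Thus Proposition 1 applies to $G_t=K_t/a$ with $a=2\sqrt\tau$, and with $aR$ in place of $R$. As $\operatorname{Tr}G_0=a/4$,

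$$\frac a{4n}\le s_{n-1}\le\frac{(2C_0aR)^{2n-3}}\kappa .$$

The claim follows because $a\le2\sqrt{2n}$ and $2n-4\ge0$. ∎

For a coordinate-free scheme, the choice $O=-I$ gives $h(0;tI,0)=0$. So in the proof of Observation 1 with $A_0=I$, we have $\bar z=0$ and $I\in\mathcal U$. Each $d\times d$ block of $\mathcal J(tI)$ commutes with all orthogonal matrices and is therefore scalar. Hence $\mathcal J(tI)=K_t\otimes I_d$ for an $m\times m$ pencil $K_t$. This pencil satisfies the hypotheses of Proposition 2, which proves Theorem 2(i).

**Step 3: A line with many singular points.** For part (ii) we use the following lemma, proved in Appendix C.

**Lemma 1.** *Let $4d_w<d(d-1)$. There is $\delta\in(0,1/2]$, depending only on $d$, with the following property. Every subspace of codimension at most $d_w$ in the symmetric matrices contains an $S$ of norm one with $q\ge\sqrt{d(d-1)-4d_w}$ simple eigenvalues, each at distance at least $\delta$ from zero and from the rest of the spectrum.*

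Apply Observation 1 with $A_0=\delta I$ and choose such an $S\in\mathcal U$. For a linear scheme, take a diagonal $S$ with $q=d$. In both cases $N/q\le m$. In the rest of this proof, constants depend only on $N$ and $d$.

Each of the $q$ eigenvalues $\lambda_i$ gives a singular point $u_i=-\delta/\lambda_i\in[-1,1]$ of the line $\delta I+uS$. These points are $\delta^2$-separated. The nonzero polynomial $\det\mathcal J(\delta I+uS)$ has degree at most $N$. So for some $i$ it has $m_0\le m$ zeros, counted with multiplicity, in the complex disc $|u-u_i|<\delta^2/2$. Set

$$A(t)=\delta I+(u_i+\delta^2t/4)S,\qquad G_t=\tfrac12\mathcal J(A(t)),\qquad F(s,t)=\det(sI+G_t).$$

Then $F(0,\cdot)$ has $m_0$ zeros in $|t|<2$, and $\sigma(A(t))\ge\delta^3|t|/4$ on $[-1,1]$. Thus $G_t$ satisfies the hypotheses of Proposition 1(c) with

$$R'=8R(\kappa)/\delta^3,\qquad \kappa'=\delta^3\kappa/4 .$$

Since $R(\kappa)\ge1$, we may assume that $\kappa'\ge2$.

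**Step 4: Counting the small eigenvalues.** Let $P\ge2C_0R'$ and $0<\tau\le1/P$. We claim that

$$F(1/P,0)\lesssim\max_{t\in[0,1]}F(0,t)\lesssim\tau^{-m_0}\max_{t\in[0,\tau]}F(0,t)\lesssim\tau^{-m_0}F(\tau,0).\tag{7}$$

For $t\in[1/2,1]$, all eigenvalues of $G_t$ have modulus at least $1/P$, so $F(1/P,t)\le2^NF(0,t)$. The value at $0$ of a polynomial of degree at most $N$ is bounded by a constant times its maximum modulus on $[1/2,1]$. This gives the first inequality.

For the second, factor $F(0,\cdot)$ into a polynomial of degree $m_0$ and one without zeros in $|t|<2$. The maximum modulus of the former grows by at most $C\tau^{-m_0}$ from $[0,\tau]$ to $[0,1]$. The latter varies by a factor of at most $3^N$ on $[0,1]$.

For the third, $F(0,t)\le F(\tau,t)$ because the eigenvalues have nonnegative real parts. By Proposition 1(a), $F(\tau,\cdot)$ has no zeros in $|t|\le c_0\tau$. Hence $F(\tau,t)\le(1+1/c_0)^NF(\tau,0)$ on $[0,\tau]$.

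Now choose

$$\ell=\lceil\sqrt{2m}\,\rceil,\qquad\tau=P^{-\ell-1},\qquad n=\lfloor m(\ell+1)/\ell\rfloor+1 .$$

Then $n\ell\ge m_0(\ell+1)+1$ and $2n+\ell-2\le(1+\sqrt{2m})^2$. If $n>N$, Proposition 2 applied to $2G_t$ already gives the theorem. So let $n\le N$.

The ratio $F(1/P,0)/F(\tau,0)$ is the product of $|P^{-1}+\lambda|/|\tau+\lambda|$ over the eigenvalues $\lambda$ of $G_0$. Every factor is at least $1$, and a factor with $|\lambda|\le\tau$ is at least $P^\ell/2$. If $s_{n-1}\le\tau$, then (7) gives $P^{n\ell}\lesssim P^{m_0(\ell+1)}$, and so $P\lesssim1$.

Take $P=C'R'$, with $C'$ large enough to exclude this. Proposition 1(c) then yields

$$P^{-\ell-1}<s_{n-1}\le P^{2n-3}/\kappa' .$$

Hence $\kappa'\le P^{(1+\sqrt{2m})^2}$, which proves Theorem 2(ii). ∎

## 4. Tightness of the Lower Bounds

### 4.1 Proof of Theorem 1(ii)

The auxiliary state is an invertible matrix $W$ with mutually orthogonal columns. These matrices form a manifold of dimension $d(d+1)/2$. With $D=W^\top W$, its tangent vectors at $W$ are the matrices $W\Xi$ with $D_{ii}\Xi_{ij}+D_{jj}\Xi_{ji}=0$ for $i\ne j$. Let $\Xi_W(Y)$ be the unique such $\Xi$ that agrees with $Y$ on and below the diagonal. Define $\pi(\theta,W)=\theta$ and

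$$H(\theta,W,x)=\Big(W^{-1}\big(\widetilde b(x)-\widetilde A(x)\theta\big),\ \ W\,\Xi_W\big(W^{-1}\widetilde A(x)-I\big)\Big).$$

This is affine in $(\widetilde A,\widetilde b)$, so A1 holds.

The mean field vanishes exactly when $\theta=A^{-1}b$ and $U:=W^{-1}A$ is upper triangular with unit diagonal. The only such $W$ is the unnormalized Gram–Schmidt orthogonalization of the columns of $A$.

The residual vanishes at this zero, so the Jacobian is block diagonal. Its $\theta$-block is $U$. A perturbation $W\Xi$ changes $W^{-1}A$ by $-\Xi U$ to first order. In the coordinates $(\Xi_{ij})_{i\ge j}$, the other block is therefore

$$\Xi_{ij}\longmapsto\Xi_{ij}+\sum_{l<j}\Xi_{il}U_{lj}.$$

Both blocks are triangular with unit diagonal, so every eigenvalue equals $1$. ∎

### 4.2 Proof of Theorem 3

Here constants depend only on $m$. Let $-\alpha J$ be the Jacobian of the mean field of (3). Express the even iterates in the right singular vectors of $A$, and the odd iterates in the left ones. Then $J$ splits into $m\times m$ blocks, one for each singular value $t\in(0,3)$:

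$$(Kx)_j=s_jx_j+t(x_{j-1}-x_{j+1}),\qquad x_{-1}=x_m=0 .$$

The symmetric part of $K$ is $\Sigma:=\operatorname{diag}(s_j)$. Put $g_t=t^2$ for $t<1/\kappa$, and $g_t=\max\{t^2,t/L\}$ otherwise.

**Step 1: A resolvent bound.** We show that

$$\|(K-\mathrm iy)x\|\gtrsim g_t\|x\|\qquad(y\in\mathbb R,\ x\in\mathbb C^m).\tag{8}$$

Let $\|x\|=1$ and $\eta=\|(K-\mathrm iy)x\|$. Since $g_t\le3t$, we may assume $\eta\le t$. The real and imaginary parts of $x^*(K-\mathrm iy)x$ give $\sum_ls_l|x_l|^2\le\eta$ and $|y|\le3t$. Row $l$ of $(K-\mathrm iy)x$ gives

$$|x_{l-1}|\le|x_{l+1}|+(3+s_l/t)|x_l|+\eta/t .\tag{9}$$

Let $j$ be the largest index with $s_j\le t$. Using (9) for $l=j,\dots,1$, we get

$$1\lesssim\sum_{l\ge j}|x_l|^2+\eta/t .$$

If $j\ge1$, the right side is at most $2\eta/s_j$, so $\eta\gtrsim s_j$.

If $j\le m-2$, use (9) with $l=j+1$, together with $\sum_{l>j}|x_l|^2\le\eta/s_{j+1}$. The right side is then $\lesssim\eta s_{j+1}/t^2$, so $\eta\gtrsim t^2/s_{j+1}\ge t^2$.

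These two estimates cover all cases:

- For $j=m-1$, we have $\eta\gtrsim1\gtrsim g_t$.
- For $1\le j\le m-2$, their geometric mean gives $\eta\gtrsim t\sqrt{s_j/s_{j+1}}=t/L$.
- For $j=0$, we have $\eta\gtrsim t^2\kappa/L$, which is at least $t/L$ when $t\ge1/\kappa$.

This proves (8).

**Step 2: A Lyapunov function.** Since $\Sigma\succeq0$, the semigroup $e^{-uK}$ is a contraction. By (8), $K$ has no imaginary eigenvalue, so the semigroup decays exponentially. The resolvent identity and (8) give

$$\|(K-\mathrm iy)^{-1}x\|\lesssim\|(K+g_t-\mathrm iy)^{-1}x\| .$$

By Plancherel's theorem,

$$\int_0^\infty\|e^{-uK}x\|^2\,\mathrm du\lesssim\int_0^\infty e^{-2g_tu}\|e^{-uK}x\|^2\,\mathrm du\le\frac{\|x\|^2}{2g_t}.$$

Hence $Q_t:=I+g_t\int_0^\infty e^{-uK^\top}e^{-uK}\,\mathrm du$ satisfies

$$I\preceq Q_t\preceq CI,\qquad D_t:=K^\top Q_t+Q_tK=2\Sigma+g_tI .$$

Since $\Sigma\preceq I$, $g_t\ge t^2$ and $K^\top Q_t=D_t-Q_tK$, we also have

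$$\|Kx\|^2+\|K^\top Q_tx\|^2\lesssim x^\top D_tx .\tag{10}$$

Write $\|x\|_{Q_t}^2=x^\top Q_tx$. For $\alpha\le c$ it follows that

$$\|(I-\alpha K)x\|_{Q_t}^2\le\|x\|_{Q_t}^2-\tfrac\alpha2g_t\|x\|^2 .\tag{11}$$

So the rate is positive on every regular instance, and it is $\gtrsim\alpha\sigma(A)/L$ when $\sigma(A)\ge1/\kappa$. The other claims in (i) can be read off from (3). Parts (ii) and (iii) are derived from (10) and (11) in Appendix B. ∎

## 5. Conclusions

For time-homogeneous SA, the squared condition number of gradient TD is a consequence of stability with limited memory. It disappears at exactly $d(d+1)/2$ auxiliary variables. Tuned coordinate-free schemes with $m$ vectors lose exactly the order $\kappa^{1/(2m-3)}$.

Two questions remain open. Without the coordinate-free assumption, our exponents agree only asymptotically in $m$, and the constant in the lower bound depends on the dimension. Under single-sample on-policy noise, we do not know whether the exponent in Theorem 3(iii) is optimal.

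## Appendix A. Proof of Proposition 1

Constants depend only on $n$. We use the theorem of Vesentini (1968): if $M(t)$ is a holomorphic matrix function, then $\log\operatorname{spr}M(t)$ is subharmonic.

**Part (a).** The coefficients of the characteristic polynomial of $G_t$ are polynomials in $t$ of degree at most $n$, bounded by $2^n$ on $[-1,1]$. They are therefore uniformly bounded on the unit disc. So are the eigenvalues, say by $C_1$.

The function

$$u(t)=\log\operatorname{spr}(e^{-G_t})=\max_\lambda\operatorname{Re}(-\lambda)$$

is continuous and subharmonic. It is at most $0$ on $[-1,1]$ and at most $C_1$ on the unit circle. The maximum principle on each half-disc gives

$$u(t)\le\frac{2C_1}\pi\Big|\arg\frac{1+t}{1-t}\Big|\le2C_1|t|\qquad(|t|\le1/2).$$

Take $c_0=\min\{1/2,\,1/(4C_1)\}$.

**Part (b).** Fix $s\in(0,1]$. By (a), the matrix $W_t=s(sI+G_t)^{-1}$ is holomorphic on $|t|\le c_0s$, and its eigenvalues $\omega=s/(s+\lambda)$ have modulus at most $2$. The coefficients of its characteristic polynomial are thus bounded. By the Schwarz lemma they differ from their values at $0$ by $O(|t|/s)$.

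Roots of monic polynomials depend uniformly continuously on bounded coefficients. So there is $c\in(0,c_0]$ such that, for $|t|\le cs$, the eigenvalues of $W_t$ and $W_0$ can be paired within distance $1/10$. Since $\lambda=s(1-\omega)/\omega$,

$$|\omega-1|\le\tfrac15\ \Rightarrow\ |\lambda|\le s/4,\qquad|\omega|\le\tfrac15\ \Rightarrow\ |\lambda|\ge4s .\tag{12}$$

The matrix $W_0$ has eigenvalue $1$. Taking $s=t/c$ shows that $\operatorname{gap}(G_t)\le t/c$ for $0<t\le c$, and this bound is trivial for $t>c$. It proves (b) in two cases:

- If $s_j\ge s_{j+1}/400$, then $s_j+t^2/s_{j+1}\ge t/10$.
- If $t\ge cs_{j+1}/20$, then $t^2/s_{j+1}\ge ct/20$.

In the remaining case take $s=s_{j+1}/20$. Then $W_0$ has $j+1$ eigenvalues within $1/20$ of $1$, and the others within $1/20$ of $0$. By (12), throughout the disc $|t|\le cs$, the matrix $G_t$ has $j+1$ eigenvalues of modulus at most $s/4$, and the others have modulus at least $4s$.

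The sum $f(t)$ of the former is holomorphic on this disc and bounded by $ns$. It is nonnegative for real $t$, and $f(0)\le ns_j$. The function $f(t)+f(-t)-2f(0)$ vanishes to second order at the origin. The Schwarz lemma therefore gives

$$\operatorname{gap}(G_t)\le f(t)\le f(t)+f(-t)\le2ns_j+\frac{4nt^2}{c^2s}.$$

**Part (c).** Since $\operatorname{gap}(G_1)\le1$, we have $R\ge1$ and $P\ge2$. We claim that

$$t\ge1/\kappa\ \text{ and }\ s_j\le t/P\quad\Longrightarrow\quad s_{j+1}\le Pt .$$

This is trivial if $t>1$ or $s_{j+1}=0$. Otherwise it follows from (b), which gives $2t/P\le s_j+t^2/s_{j+1}$. Now induct on $j$, starting from $s_0=0$ and taking $t=P^{2j}/\kappa$. ∎

## Appendix B. Detailed Proof of Theorem 3(ii)–(iii)

Constants depend only on $m$. The error $e_k=z_k-z^\star$ satisfies

$$e_{k+1}=(I-\alpha J)e_k+\alpha\,\xi(e_k,X_{k+1}),$$

where $\xi$ is affine in $e$ and centered under the invariant law.

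**Markovian Noise.** By B1, $\xi=\widehat\xi-\mathcal P\widehat\xi$, where $\widehat\xi$ is $2v$-Lipschitz in $e$ and $\|\widehat\xi(0,x)\|\le\nu$. Put

$$\chi_k=\mathcal P\widehat\xi(e_k,X_k),\qquad y_k=e_k+\alpha\chi_k .$$

Direct substitution gives

$$y_{k+1}-y_k=-\alpha Jy_k+\alpha^2J\chi_k+\alpha M_{k+1}+\alpha\zeta_{k+1}.$$

Here $M_{k+1}=\widehat\xi(e_k,X_{k+1})-\chi_k$ is a martingale difference for the natural filtration $(\mathcal F_k)$. The term $\zeta_{k+1}=\chi_{k+1}-\mathcal P\widehat\xi(e_k,X_{k+1})$ has norm at most $2v\|e_{k+1}-e_k\|$.

Let $Q$ and $D$ be the direct sums of the blocks $Q_t$ and $D_t$. Set $\mathcal D_k=y_k^\top Dy_k$ and $n_k=\nu+v\|y_k\|$. The step size condition gives $\alpha v\le c\sqrt g\le c\sqrt3$. For small $c$, it follows that

$$\|e_k\|\le2\|y_k\|+2\alpha\nu,\qquad \|\chi_k\|+\|M_{k+1}\|+\|\xi(e_k,X_{k+1})\|\lesssim n_k .$$

By (10),

$$\|Jy_k\|+\|J^\top Qy_k\|\lesssim\mathcal D_k^{1/2},\qquad\|\zeta_{k+1}\|\lesssim\alpha v(\mathcal D_k^{1/2}+n_k).$$

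Expanding the square and using $v\|y_k\|\le n_k$, we obtain

$$\mathbb E\big[\|y_{k+1}\|_Q^2\mid\mathcal F_k\big]\le\|y_k\|_Q^2-\alpha\mathcal D_k+C\alpha^2(\mathcal D_k+n_k^2).$$

Now $\mathcal D_k\ge g\|y_k\|^2$ and $\alpha v^2\le cg$. For small $c$, the right side is at most $(1-c\alpha g)\|y_k\|_Q^2+C\alpha^2\nu^2$. Iterating and returning to $e_k$ proves (4).

**On-policy Noise.** Let $t_i\in[1/\kappa,2]$ be the singular values of $A$, with right singular vectors $v_i$. Let $x_i\in\mathbb R^m$ be the corresponding blocks of $e$. Define

$$V(e)=\sum_it_i^{-1/2}\|x_i\|_{Q_{t_i}}^2,\qquad\mathcal E(e)=\sum_it_i^{1/2}\|x_i\|^2 .$$

By (11), the mean update lowers $V$ by at least $\alpha\mathcal E/(2L)$.

The multiplicative noise is a sum of at most $2m$ centered terms. They have the form $(\widetilde A-A)\theta$ or $(\widetilde A-A)^\top w$, where $\theta$ is an even and $w$ an odd component of $e$. It suffices to bound the uncentered second moments.

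By (6), the form $\theta^\top A\theta$ is positive semidefinite, and $v_i^\top Av_i\le t_i$. The Cauchy–Schwarz inequality thus gives $\theta^\top A\theta\le d\sum_it_i\|x_i\|^2$. The weights in $V$ are at most $\sqrt\kappa$. Using (6) and $\|\phi\|\le1$, the two types of term contribute, up to constants, at most

$$\sqrt\kappa\,\mathbb E\|\widetilde A\theta\|^2\lesssim d\sqrt\kappa\,\mathcal E,\qquad\sum_it_i^{-1/2}\,\mathbb E(v_i^\top\widetilde A^\top w)^2\le2\|w\|^2\sum_it_i^{1/2}\lesssim d\sqrt\kappa\,\mathcal E .$$

For $\alpha\le c/(dL\sqrt\kappa)$ it follows that

$$\mathbb E[V(e_{k+1})\mid\mathcal F_k]\le V(e_k)-\frac\alpha{4L}\mathcal E(e_k)+C\alpha^2\sqrt\kappa\,\nu^2 .$$

Finally, $\mathcal E\gtrsim\sigma(A)V$ and $\|e\|^2\lesssim V(e)\lesssim\sqrt\kappa\|e\|^2$. Iterating proves (iii). ∎

## Appendix C. Auxiliary Results

**Proof of Lemma 1.** Shrink the subspace to one, $\mathcal V$, of codimension exactly $d_w$. Choose $S\in\mathcal V$ with the largest number of distinct nonzero eigenvalues. Work in an orthonormal eigenbasis, with eigenvalues $\lambda_1,\dots,\lambda_d$. Let $q$ be the number of simple nonzero eigenvalues.

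Let $T\in\mathcal V$ and let $u$ be small. By maximality, no nonzero eigenvalue of $S$ splits in $S+uT$, and a zero eigenvalue stays zero with the same multiplicity. Consider an eigenspace $E$ whose eigenvalue $\lambda$ moves to $\lambda(u)$, and let $E'$ be its orthogonal complement. The multiplicity is preserved, so the corresponding Schur complement vanishes:

$$(\lambda-\lambda(u))I+uT_{EE}-u^2T_{EE'}\big(S_{E'E'}+uT_{E'E'}-\lambda(u)I\big)^{-1}T_{E'E}=0 .\tag{13}$$

At first order, this shows that $T_{ab}=0$ for distinct indices $a,b$ in the same eigenspace.

Set $w_a=0$ on the $q$ indices of simple nonzero eigenvalues. On the other indices, choose distinct nonzero numbers $w_a$ that sum to zero over each multiple nonzero eigenvalue. Take the trace of (13) against $\operatorname{diag}(w_a)$, which removes the first term. The terms of order $u$ and $u^2$ must then vanish separately. Summing the latter over all eigenspaces, and adding squares already known to vanish, gives

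$$\sum_{a<b,\ \lambda_a\ne\lambda_b}\frac{w_a-w_b}{\lambda_b-\lambda_a}\,T_{ab}^2+\sum_{a<b,\ \lambda_a=\lambda_b}T_{ab}^2=0\qquad(T\in\mathcal V).$$

This quadratic form has rank $\binom d2-\binom q2$. A subspace on which a quadratic form vanishes has codimension at least half its rank. Hence $q^2\ge q(q-1)\ge d(d-1)-4d_w$.

Normalize $S$. Its $q$ simple nonzero eigenvalues have some positive separation. All subspaces near $\mathcal V$ contain a unit matrix with at least half that separation. Compactness of the Grassmannian gives a uniform $\delta$. ∎

**The family in Example 2.** Fix $\rho\in(0,1)$ and put $\epsilon=\rho/(4d)$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. The states are the vectors $\pm\epsilon\mathbf e_i$ and $\pm\mathbf e_j$, and each state is its own feature vector. The current state is drawn with weight $1$ on each short vector and $\epsilon^2$ on each long one.

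For signs $\varsigma,\tau,r\in\{\pm1\}$, the target dynamics move from $\varsigma\epsilon\mathbf e_i$ to $\tau\mathbf e_j$ with reward $r$ with probability

$$\frac{1+\varsigma\tau d\,M_{ij}+\varsigma r\,u_i}{4d}.$$

From a long vector they move to a uniformly chosen long vector, with reward zero.

The sample law is affine in $(M,u)$, and $(A,b)$ is a fixed positive multiple of $(2\epsilon I-\rho M,\ u)$. At $M=I/(2d)$ and $u=0$, the displayed probabilities are positive and $(A,b)=0$. The family therefore covers a neighborhood of the origin. Multiplying $(\widetilde A,\widetilde b)$ by a constant leaves $\theta^\star$ unchanged and makes the family cover all instances.
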